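\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\Large Muon meets its Transpose: Sharp Relaxation Rates for Momentum-Tamed
Langevin Dynamics on Wide, Square and Tall Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

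\begin{document}
\maketitle

\begin{abstract}
We study how the shape of a matrix affects the Muon-type Langevin diffusion of Makras and
Sabanis. Its invariant law and its zero-temperature limit commute with transposition, but
its noise does not. We determine the spectral gap of its momentum process up to universal
constants, for every shape $n\times m$, temperature and taming parameter. The gap is of order
one whenever $n<m$. As the taming approaches exact orthogonalisation, it vanishes
logarithmically for $n=m$, linearly with a logarithmic correction for $n=m+1$, and linearly
for $n\ge m+2$. We deduce the order of the relaxation time of the full sampler, at every
friction, for every smooth convex potential on wide matrices. On tall matrices an
approximate conservation law can cause a slowdown that no friction removes. For a standard
Gaussian on $4m\times m$ matrices, the optimally tuned relaxation time is of order $m$,
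and transposing the matrix reduces it to order $\sqrt m$.
\end{abstract}

\section{Introduction}

The Muon optimiser \citep{Jordan} moves a weight matrix along the polar factor of its
momentum. Taking the polar factor commutes with transposition, so the idealised method is
indifferent to whether a layer is stored as an $n\times m$ or an $m\times n$ array.

\citet{MS} recently built a sampler around this update. For $p\in\R^{n\times m}$ and a taming
parameter $\delta>0$, they set
\[
 M_\delta(p)=(I_n+\delta pp^\top)^{1/2},\qquad
 K_\delta(p)=\delta^{-1}\Tr[M_\delta(p)-I_n],\qquad
 T_\delta(p)=M_\delta(p)^{-1}p,
\]
and $[\Gamma_\delta]_{ij}=\sum_a\partial_{p_{aj}}[M_\delta]_{ia}$. Given a potential $U$, an
inverse temperature $\beta$ and a friction $\gamma$, their diffusion is
\begin{align}
 dX_t&=T_\delta(P_t)\,dt,\nonumber\\
 dP_t&=\Big[-\nabla U(X_t)-\gamma P_t+\frac\gamma\beta\Gamma_\delta(P_t)\Big]dt
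 +\sqrt{\frac{2\gamma}\beta}\,M_\delta(P_t)^{1/2}dW_t.\label{sde}
\end{align}
They show that it converges exponentially to the law proportional to $e^{-\beta(U+K_\delta)}$,
and that its Euler scheme becomes regularised Muon as $\beta\to\infty$.

The Hamiltonian, the invariant law and the zero-temperature limit all commute with
transposition. The noise does not, because $M_\delta$ multiplies from the left only. Every
target therefore comes with two samplers, one run on $x$ and one on $x^\top$.

\begin{quote}
\textit{(Q) Does it matter which way round the matrix is stored, and if so, by how much?}
\end{quote}

We show that it can square the relaxation time. If $n>m$, the momentum has a left kernel, on
which $M_\delta$ is the identity however large $p$ is. In high dimension this is much weaker
than the noise in the other directions, and it is the only noise that turns the column space
of $p$. If $n=m$, the slow variable is the sign of $\det p$. Most of our work goes into showing
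that there is no slow variable when $n<m$. This holds even for $m=n+1$, where $M_\delta$ is
badly conditioned and the singular vectors have to equilibrate through a cascade of scales.

\subsection{Contributions}

Temperature and taming enter through the single ratio $\theta=\beta/\delta$, which plays the
role of a rest mass. Classical kinetic Langevin dynamics is the limit $\theta\to\infty$, and
exact orthogonalisation is the limit $\theta\to0$.
\begin{itemize}
\item We find the order of the spectral gap of the momentum process for all $n$, $m$ and
$\theta$.
\item We bound the $L^2$ relaxation time of \eqref{sde}, with universal constants, for
semiconvex potentials satisfying a Poincar\'e inequality. No upper bound on $\nabla^2U$ is
needed.
\item We prove matching lower bounds at every friction for convex potentials. They cover all
wide matrices, and sufficiently tall matrices when the potential has enough rotational
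symmetry.
\end{itemize}
In informal terms, the two main results read as follows.

\begin{theorem}[Momentum gap, informal]
The momentum process has a spectral gap bounded below uniformly in $\theta$ if and only if
$n<m$, and the bound is then universal. For $\theta=1$, the gap remains of order one exactly
as long as $n-m\lesssim\log^2(en)$.
\end{theorem}

\begin{theorem}[The price of orientation, informal]
Let $U(x)=|x|^2/2$ on $\R^{n\times m}$ with $n\ge3m\ge6$. With the best friction, the relaxation
time of \eqref{sde} is of order $\sqrt{(1+n/\theta)(1+m/\theta)}$. After transposition it is
of order $\sqrt{1+n/\theta}$.
\end{theorem}

All our results concern the diffusion. We make no claim about discretisation error.

\subsection{Related literature}

The convergence proof of \citet{MS} uses Harris' theorem with a minorisation constant obtained
by compactness, so it gives no dependence on the shape. The same kinetic energy appears in the
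deterministic dynamics of \citet{Mustafi}. For relativistic diffusions with vector momenta,
the existence of a spectral gap was proved by \citet{Angst} and \citet{AC}, and convergence
in a confining potential was studied by \citet{AT}.

Our first result is a Poincar\'e inequality with a matrix weight for a log-concave measure.
The recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture, see \citet{BKL}, determines
the \emph{unweighted} Poincar\'e constant of any such measure up to a universal factor.
Combined with $M_\delta\succeq I$, it gives a gap of order at least
$\theta/(\theta+\max(n,m))$. We show that this is the true order when $n\ge2m$, and that it is
too small by a factor $1+m/\theta$ when $n<m$. Our proof does not use the KLS theorem.
Separating invariant from angular variables in variance estimates, including for Schatten
norms, goes back at least to \citet{BCE}.

For quadratic kinetic energy, sharp $L^2$ rates are due to \citet{CLW}; see also \citet{EL}.
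Nonquadratic kinetic energies are treated by \citet{BFLS} and \citet{BS}, with constants
expressed through the momentum Poincar\'e constant and moments of the derivatives of the kinetic
energy. Our upper bound follows the method of \citet{DMS} in the form given by \citet{FLL}. We
build the corrector on the momentum instead of the velocity, which keeps the Hessian of
$K_\delta$ out of the estimates. Our lower bounds use slowly varying observables, as in
\citet{EL}.

We also borrow loop equations \citep{Johansson}, restricted range inequalities for weighted
polynomials \citep{MhSa}, and the martingale method of \citet{Nachtergaele}. The logarithm of
the dimension in our formulas reflects the known singularity at the origin of the Freud
ensemble with weight $e^{-|x|}$, see \citet{CKM}.

\section*{Notation}
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm,
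and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $L^2$ of the probability measure at hand.
Throughout,
\[
 d=\min(n,m),\qquad D=\max(n,m),\qquad k=D-d,\qquad \ell=\log\frac{eD}{k+1}\ge1 .
\]
The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are universal.

We use three classical facts. The first two can be found in \citet{BL}.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem:} marginals of log-concave functions are log-concave.
\item \emph{The Brascamp--Lieb inequality:} for a probability density $e^{-\Phi}$ on an open
convex set with $\nabla^2\Phi\succ0$, one has
$\Var f\le\E\langle\nabla f,(\nabla^2\Phi)^{-1}\nabla f\rangle$.
\item On $SO(r)$, $r\ge2$, with Haar measure, let $L_{ij}$ be the derivative along
$\sU\mapsto\sU\exp(t(e_ie_j^\top-e_je_i^\top))$. The Casimir operator $-\sum_{i<j}L_{ij}^2$
commutes with translations and has first nonzero eigenvalue $r-1$, so that
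\begin{equation}\label{casimir}
 (r-1)\Var F\le\sum_{i<j}\|L_{ij}F\|^2 .
\end{equation}
\end{itemize}

\section{Rescaling of the SDE and the momentum process}

Pass to the variables $(\sqrt\delta\,x,\ \beta p/\sqrt\delta)$, which we again call $(x,p)$, and
leave time unchanged. Let $s_1\le\dots\le s_d$ be the singular values of $p$ in
\emph{increasing} order, and set
\[
 \mu(s)=\sqrt{\theta^2+s^2},\qquad h(s)=s\mu'(s)=\frac{s^2}{\mu(s)},\qquad
 \mu_i=\mu(s_i),\qquad h_i=h(s_i).
\]
The potential, kinetic energy, mobility and velocity become
\[
 V(x)=\beta U(x/\sqrt\delta),\quad K(p)=\sum_{i=1}^d\mu_i,\quad
 M(p)=(\theta^2I_n+pp^\top)^{1/2},\quad T(p)=\nabla K(p)=M(p)^{-1}p .
\]
The invariant law is $\pi\otimes\nu$, with $\pi\propto e^{-V}$ and $\nu\propto e^{-K}$. The
generator is $\cA=\cT+\gamma\mathcal S$, where
\[
 \cT f=\langle T,\nabla_xf\rangle-\langle\nabla V,\nabla_pf\rangle,\qquad
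 \mathcal Sf=e^{K}\operatorname{div}_p(e^{-K}M\nabla_pf).
\]
We call the diffusion generated by $\mathcal S$ the \emph{momentum process}. Its Dirichlet form
and spectral gap are
\[
 \cE(f)=\E\langle\nabla_pf,M\nabla_pf\rangle,\qquad
 g=g(n,m,\theta)=\inf_f\frac{\cE(f)}{\Var_\nu f}.
\]
The infimum is the same over $C_c^\infty$ and over $L^2(\nu)\cap W^{1,2}_{\rm loc}$. This follows
by mollification and cutoffs $\chi(K/r)$, since $\langle T,MT\rangle=\sum_ih_i\le K$. Finally,
the relaxation time of \eqref{sde} is
\[
 \trel=\inf\big\{t\ge0:\ \|e^{t\cA}f\|\le\tfrac12\|f\|
 \text{ for all centred }f\in L^2(\pi\otimes\nu)\big\}.
\]
The $\chi^2$-divergence from equilibrium shrinks by a factor of at least four in each period
of length $\trel$.

\section{Assumptions \& Remarks}

The gap $g$ does not involve $U$. The assumptions below concern only $\trel$, and are stated
in the original variables.

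\begin{assumption}\label{A1}
The potential $U\ge0$ is smooth and tends to infinity, and $e^{-\beta U}$ is integrable.
\end{assumption}

\begin{assumption}\label{A2}
The Gibbs measure proportional to $e^{-\beta U}$ satisfies
$\rho\Var u\le\beta^{-1}\E|\nabla u|^2$, where $\rho>0$ is the best constant. Moreover,
$\nabla^2U\succeq-\kappa I$ for some $\kappa\ge0$.
\end{assumption}

\begin{remark}
After rescaling, $\mathcal L=\Delta-\langle\nabla V,\nabla\cdot\rangle$ has spectral gap
$\theta\rho$ in $L^2(\pi)$, and $\nabla^2V\succeq-\theta\kappa I$. The operator $\mathcal L$ is
essentially self-adjoint on $C_c^\infty$, where it satisfies Bochner's identity
$\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\E\,\nabla^2V[\nabla u,\nabla u]$ \citep{BGL}. Hence, on its
domain,
\begin{equation}\label{bochner}
 \|\nabla^2u\|^2\le b\,\|\mathcal Lu\|^2,\qquad b=1+\kappa/\rho .
\end{equation}
Semiconvexity is used only through \eqref{bochner}.
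\end{remark}

The last assumption is needed only for the lower bound on tall matrices.

\begin{assumption}\label{A3}
There is a subspace $\mathcal N\subseteq\R^n$ of dimension $n'\ge\max(n/2,3m)$ such that
$U(Ox)=U(x)$ for every orthogonal $O$ that fixes $\mathcal N^\perp$ pointwise.
\end{assumption}

\begin{remark}
Assumption \ref{A3} holds for $U(x)=F(Ax)+\lambda|x|^2$ when $\dim\ker A\ge\max(n/2,3m)$. An
example is overparametrised multinomial logistic regression with a Gaussian prior, with $n$
features, $m$ classes and data matrix $A$.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:gap}
For all $n,m\ge1$ and $\theta>0$,
\[
 g(n,m,\theta)\asymp
 \begin{cases}
 1,& n<m,\\
 \min\{1,\ \ell/\log(e+1/\theta)\},& n=m,\\
 \min\{1,\ \theta\ell^2\log(e+1/\theta)\},& n=m+1,\\
 \min\{1,\ \theta\ell^2/(n-m)\},& n\ge m+2 .
 \end{cases}
\]
\end{theorem}
\begin{proof}
The first and last cases are Proposition \ref{prop:generic}. The second is Proposition
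\ref{prop:square}, and the third is Proposition \ref{prop:one}.
\end{proof}

\begin{theorem}\label{thm:rel}
Under Assumptions \ref{A1} and \ref{A2}, for every $\gamma>0$,
\begin{equation}\label{upper}
 \trel\lesssim\frac{1+\kappa/\rho}{\gamma\,g(n,m,\theta)}
 +\frac\gamma\rho\Big(1+\frac m\theta\Big).
\end{equation}
If $m\ge2$, then also
\begin{equation}\label{lower}
 \trel\gtrsim\frac1\gamma+\frac\gamma\rho\Big(1+\frac m\theta\Big).
\end{equation}
If $m\ge2$ and Assumption \ref{A3} holds, then in addition $\trel\gtrsim n/(\gamma\theta)$.
\end{theorem}
\begin{proof}
The upper bound is proved in Section \ref{sec:upper}, and the lower bounds in Section
\ref{sec:lower}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold with $\kappa=0$.
\begin{enumerate}
\item[(i)] If $n<m$, then
\[
 \trel\asymp\frac1\gamma+\frac\gamma\rho\Big(1+\frac D\theta\Big),\qquad
 \inf_\gamma\trel\asymp\sqrt{\frac{1+D/\theta}\rho}.
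\]
\item[(ii)] If $m\ge2$ and Assumption \ref{A3} holds, then
\[
 \trel\asymp\frac1\gamma\Big(1+\frac D\theta\Big)+\frac\gamma\rho\Big(1+\frac d\theta\Big),
 \qquad \inf_\gamma\trel\asymp\sqrt{\frac{(1+D/\theta)(1+d/\theta)}\rho}.
\]
\end{enumerate}
In case (ii), running the sampler on $x^\top$ therefore shortens the optimally tuned
relaxation time by a factor of order $\sqrt{1+\delta d/\beta}$.
\end{corollary}
\begin{proof}
Insert Theorem \ref{thm:gap} into Theorem \ref{thm:rel}. In case (ii) we have $n\ge3m$, so
$\ell\asymp1$ and $1/g\asymp1+n/\theta$.
\end{proof}

\begin{remark}
With this kinetic energy, no other Gibbs-preserving noise on the momentum improves on (i). For
any such dynamics and any $u=u(x)$, Lemma \ref{lem:moments} gives
$\|e^{t\cA}u-u\|\le t\|\cT u\|\lesssim t(\theta+D)^{-1/2}\|\nabla u\|$. Hence
$\trel\gtrsim\sqrt{(1+D/\theta)/\rho}$, as in \citet{EL}.
\end{remark}

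\begin{remark}
When $g$ is small and Assumption \ref{A3} fails, \eqref{upper} and \eqref{lower} do not match at
low friction. The force may then help to move the slow variable, and we do not determine
$\trel$ in that regime.
\end{remark}

\section{Singular value Estimates}

Under $\nu$, the singular values have density proportional to
\begin{equation}\label{density}
 \prod_{i<j}(s_j^2-s_i^2)\prod_is_i^ke^{-\mu(s_i)}\qquad\text{on }\{0<s_1<\dots<s_d\},
\end{equation}
which is log-concave. Let $w$ be smooth, with $w$ and $w'$ of polynomial growth, and write
$w_i=w(s_i)$. Integration by parts along the vector field $(s_iw_i)_i$ has no boundary terms,
and gives the loop equation
\begin{equation}\label{loop}
 \E\sum_ih_iw_i=\E\Big[\sum_i\big((k+1)w_i+s_iw'(s_i)\big)
 +2\sum_{i<j}\frac{s_j^2w_j-s_i^2w_i}{s_j^2-s_i^2}\Big].
\end{equation}

\begin{lemma}\label{lem:h}
We have
\[
 \E\sum_ih_i=\cE(K)=nm,\quad \E\sum_ih_i^2\le(D+3d)nm,\quad
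 \Var\sum_ih_i\le2nm,\quad \Var K\ge\frac{nm}2 .
\]
In particular, $g\le2$.
\end{lemma}
\begin{proof}
The first claim is \eqref{loop} with $w=1$. For the second, take $w=h$. We have $sh'\le2h$, and
the derivative of $s^2h$ with respect to $s^2$ is at most $2h$. So each divided difference is
at most $2(h_i+h_j)$, and the right side of \eqref{loop} is at most $(k+3+4(d-1))nm$.

Next, $MT=p$ gives $\mathcal SK=nm-\sum_ih_i$. Therefore
$\Var\sum_ih_i=\cE(K,\sum_ih_i)=\E\sum_is_ih'(s_i)\le2nm$. Finally,
$nm=\operatorname{Cov}(K,\sum_ih_i)\le\sqrt{2nm\Var K}$.
\end{proof}

We shall often label the singular values in uniformly random order and condition on all but
one. The remaining one has density on $(0,\infty)$ proportional to
\begin{equation}\label{one}
 x^ke^{-\mu(x)}\prod_j|x^2-s_j^2|,
\end{equation}
where the product runs over the other $d-1$ values. To estimate it, let $Q$ be a polynomial of
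degree at most $q$, where $q\ge1$, and let $I$ be an interval with centre $x_0$ and half-length
$r$. Expanding $Q$ in Legendre polynomials gives
\begin{equation}\label{legendre}
 |Q(x)|\le(8y)^q\,\frac1{2r}\int_I|Q|\qquad\text{whenever }|x-x_0|\le yr,\ y\ge1 .
\end{equation}

\begin{lemma}\label{lem:range}
Let $R=\sqrt{D(\theta+D)}$. For $y\ge C$ we have $\Pp(s_d>yR)\le e^{-cy}$. Consequently
$\E s_d^2\lesssim R^2$ and $\E h_d^2\lesssim D^2$. If $k\ge4d$, then also
$\Pp(s_d-s_1>yR\sqrt{d/D})\le e^{-cy}$.
\end{lemma}
\begin{proof}
Note that $D\le h(R)\le2D$. By convexity, $\mu(yR)-\mu(R)\ge(y-1)D$. Apply \eqref{legendre} on
$I=[0,R]$ to $x^k\prod_j(x^2-s_j^2)$, whose degree is at most $2D$. The normalised density
\eqref{one} at $yR$ is then at most $R^{-1}(Cy)^{2D}e^{-(y-1)D}$. Integrating and summing over
the $d$ labels gives the first bound. The moment bounds follow, since $h(yR)\le y^2h(R)$ for
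$y\ge1$.

Now let $k\ge4d$. The convex function $\Phi=\mu-k\log x$ is minimised at the point $x_0\le R$
where $h(x_0)=k$. On $[x_0/2,3x_0/2]$ we have $0\le\mu''\le1/\mu\le2k/x_0^2$, so
$\Phi''\asymp k/x_0^2$ there. Put $r=x_0\sqrt{d/k}\le x_0/2$ and $I=[x_0-r,x_0+r]$. Then
$\Phi-\Phi(x_0)\le Cd$ on $I$, while convexity gives $\Phi(x)-\Phi(x_0)\ge cdy$ when
$|x-x_0|=yr\ge r$. By \eqref{legendre}, the density at such a point is at most
$r^{-1}(Cy)^{2d}e^{Cd-cdy}$. We conclude as before.
\end{proof}

To locate the small singular values, take $w(s)=t^2/(t^2+s^2)$ and define
\[
 N(t)=\sum_iw_i,\qquad \bar N(t)=\E N(t),\qquad
 \Lambda(t)=\E\sum_i\frac{h_i}{t^2+s_i^2},\qquad \phi(t)=t\log\frac{eD}t .
\]
For this choice $sw'=-2w(1-w)$, and the divided difference in \eqref{loop} equals $w_iw_j$.
Hence
\begin{equation}\label{loopN}
 t^2\Lambda(t)=\E\Big[N(t)^2+\sum_iw_i^2+(k-1)N(t)\Big].
\end{equation}
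Moreover, $h_i\le s_i$ and $2ts_i\le t^2+s_i^2$ give
\begin{equation}\label{dLambda}
 0\le-\Lambda'(t)\le\bar N(t)/t^2 .
\end{equation}

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(i)] For all $t>0$, $\Var N(t)\le6$.
\item[(ii)] For $t\le D$, $\sqrt{\Lambda(t)}\le\log(eD/t)+t^{-1/2}$ and
$\bar N(t)\le2+2\phi(t)$.
\item[(iii)] For $\theta\le t\le D$, $\bar N(t)+k+1\gtrsim\phi(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $d\ge2$. The Hessian of $-\log(s_j^2-s_i^2)$ in a direction $\xi$ is
\[
 \frac{(\xi_j-\xi_i)^2}{(s_j-s_i)^2}+\frac{(\xi_j+\xi_i)^2}{(s_j+s_i)^2}
 \ge\frac{\xi_i^2+\xi_j^2}{s_i^2+s_j^2}\ge\frac{w_iw_j}{t^2}(\xi_i^2+\xi_j^2).
\]
So the potential of \eqref{density} has Hessian at least
$\operatorname{diag}(w_i(N-w_i)/t^2)$. Also $w'(s_i)^2=4w_i^3(1-w_i)/t^2\le w_i^2/t^2$. The
Brascamp--Lieb inequality gives $\Var\max(N,2)\le\E[N/(N-1);N>2]\le2$. Since
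$\max(N,2)-N\in[0,2]$, we get $\Var N\le(\sqrt2+1)^2\le 6$.

(ii) By \eqref{loopN}, $\bar N^2-\bar N\le t^2\Lambda$, so $\bar N\le1+t\sqrt\Lambda$. Integrate
\eqref{dLambda} from $t$ to $D$. As $\Lambda$ decreases and $\Lambda(D)\le nm/D^2\le1$, we obtain
\[
 \Lambda(t)\le1+1/t+\sqrt{\Lambda(t)}\log(D/t).
\]
This gives the first bound, and then $\bar N(t)\le1+\phi(t)+\sqrt t\le2+2\phi(t)$.

(iii) Put $a(t)=(\bar N(t)+k+1)/t$ and
\[
 J(t)=\int_t^\infty a(r)\frac{dr}r=\frac{k+1}t+\E\sum_i\int_t^\infty\frac{dr}{r^2+s_i^2}.
\]
The inner integral is at most $2w_i/t$ if $s_i\le t$. If $s_i>t\ge\theta$, it is at most
$\pi/(2s_i)\le5h_i/(t^2+s_i^2)$. Thus $J\le2a+5\Lambda$, and $\Lambda\le6a^2$ by \eqref{loopN}
and (i).

On the other hand, $J(D)\ge k/D+d/(D+\E s_d)\ge c$, by Lemma \ref{lem:range} and $\theta\le D$.
On $[\theta,D]$ we therefore have $c\le J\le2a+30a^2$, whence $a\gtrsim\sqrt J$. It follows that
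$-t(\sqrt J)'=a/(2\sqrt J)\gtrsim1$. Integrating gives
$a(t)\gtrsim\sqrt{J(t)}\gtrsim\log(eD/t)$.
\end{proof}

Define the reference locations
\[
 \tau_j=\frac{j+k}{\log(eD/(j+k))},\qquad 1\le j\le d .
\]
Then $\tau_1=(k+1)/\ell$ and $\tau_j\le j+k\le\phi(\tau_j)\le2(j+k)$. Moreover, if
$j+k\le A(i+k)$ with $A\ge1$, then $\tau_j\le A(1+\log A)\tau_i$.

\begin{proposition}\label{prop:typical}
There is a set $\Omega$ of spectra, of probability at least $3/4$, on which
\[
 c\tau_j\le s_j\le C(\theta+\tau_j)\quad\text{for all }j,\qquad s_d\le CR,\qquad h_d\le CD,
\]
and on which $s_d-s_1\le CR\sqrt{d/D}$ if $k\ge4d$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:range}, only the bounds involving $\tau_j$ remain. We show that their failure
probability can be made arbitrarily small by the choice of constants.

\emph{The smallest singular value.} We have $\bar N(\tau_1)\le6(k+1)$. Fix $A\ge16$, and consider
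\eqref{one} on the event that the other singular values contribute at most $A(k+1)$ to
$N(\tau_1)$. At most $5A(k+1)$ of them are below $2\tau_1$; let $Q$ be the product of the
corresponding factors $x^2-s_j^2$. For the rest, $e^{-3w_j}\le1-x^2/s_j^2\le1$ on $[0,\tau_1]$.
Also $e^{-\mu}$ varies by a factor of at most $e^{k+1}$ on this interval.

Thus, on $[0,\tau_1]$, the density is proportional to $x^k|Q(x)|$ up to a factor
$e^{(3A+1)(k+1)}$. By \eqref{legendre} with $I=[\tau_1/2,\tau_1]$, the conditional probability
of $[0,\epsilon\tau_1]$ is at most $(C_A\epsilon)^{k+1}$ times that of $I$, where $C_A$ depends
only on $A$. Summing over the labels and using Markov's inequality,
\[
 \Pp(s_1\le\epsilon\tau_1)\le6/A+12(k+1)(C_A\epsilon)^{k+1}.
\]
This is small, uniformly in $k$, if we take $A$ large and then $\epsilon$ small.

\emph{Lower bounds.} For $j<A(k+1)$, the previous step gives $s_j\ge s_1\gtrsim\tau_j$. For
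$j\ge A(k+1)$ and small $\epsilon$, Lemma \ref{lem:count}(ii) gives
$\bar N(\epsilon\tau_j)\le j/4$. But $s_j\le\epsilon\tau_j$ forces $N(\epsilon\tau_j)\ge j/2$,
which has probability at most $96/j^2$ by Chebyshev's inequality. The sum over $j\ge A$ is
small.

\emph{Upper bounds.} Let $B$ be large and $t=B(\theta+\tau_j)$. If $Bt>D$, the bound follows from
$s_d\le C(\theta+D)$. Otherwise put $Y=N(t)-2B^{-2}N(Bt)$. Singular values above $Bt$ contribute
negatively to $Y$, so $Y\le\#\{i:s_i\le Bt\}$. We have
$\phi(t)\ge\phi(B\tau_j)\ge B(j+k)/(1+\log B)$. Lemma \ref{lem:count} therefore gives
$\bar N(t)\ge c\phi(t)$ and $\bar N(Bt)\le4B\phi(t)$. Hence $\E Y\ge c\phi(t)/2\ge2j$ for large
$B$, while $\Var Y\le C$. Consequently,
\[
 \Pp(s_j>Bt)\le\Pp(Y<j)\lesssim(1+\log B)^2B^{-2}j^{-2},
\]
and the sum over $j$ is small.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $k\le1$ and $s'=(s_2,\dots,s_d)$. The law of $s_1$, and its conditional law given $s'$, have
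densities of the form $x^kq(x)$ with $q$ nonincreasing. Put $a=\sup\{x:q(x)\ge q(0)/e\}$. Then
$q\asymp a^{-k-1}$ on $[0,a)$. If $\theta\le1/\ell$, then $a\asymp1/\ell$ for the unconditional
law, and $a(s')\asymp1/\ell$ on an event $\Omega'$ of probability at least $1/2$.
\end{lemma}
\begin{proof}
After division by $s_1^k$, the density \eqref{density} is log-concave and nonincreasing in $s_1$.
So is $q$ in both cases, by Pr\'ekopa's theorem. Hence $q(x)\le q(0)e^{-x/a}$ for $x>a$.
Normalisation gives $q(0)\asymp a^{-k-1}$, and the mass outside $[a/B,Ba]$ is at most $C/B$. If
$\theta\le1/\ell$, then $s_1\asymp1/\ell$ with probability at least $3/4$, by Proposition
\ref{prop:typical}. Taking $B$ large gives the last two claims.
\end{proof}

\section{Poincar\'e Inequalities on the Rotation Group}

The noise mixes two left singular vectors efficiently only when their singular values are
comparable. We therefore need a version of \eqref{casimir} that uses only pairs of comparable
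indices. The first step is a correlation bound, proved by a local contraction argument in the
spirit of \citet{Oliveira}.

\begin{lemma}\label{lem:two}
Let $1\le a<b\le n$, and let $\varphi$ be a centred function of the first $a$ columns of
$\sU\in SO(n)$. Let $\Pi$ average over rotations of the first $b$ columns. Then
$\|\Pi\varphi\|^2\le(a/b)\|\varphi\|^2$.
\end{lemma}
\begin{proof}
The case $b=n$ is trivial. Averaging over a subgroup commutes with the Casimir operator. So we
may assume that $\varphi$, and hence $\psi=\Pi\varphi$, lies in an eigenspace with eigenvalue
$\lambda>0$.

Write $\nabla'F=(L_{ij}F)_{i\le b<j}$. Since $\psi$ is invariant under $SO(b)\times SO(n-b)$, we
have $\lambda\|\psi\|^2=\|\nabla'\psi\|^2$. For $\xi\in\R^{b\times(n-b)}$,
\[
 \langle\xi,\nabla'\psi(\sU)\rangle=\int_{SO(b)}\langle O^\top\xi,\nabla'\varphi(\sU O)\rangle\,dO .
\]
Only the first $a$ rows of $\nabla'\varphi$ are nonzero, and the first $a$ rows of $O^\top\xi$
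have mean square norm $(a/b)|\xi|^2$. By Cauchy--Schwarz,
$|\nabla'\psi|^2\le(a/b)\Pi|\nabla'\varphi|^2$. Integrating gives
$\lambda\|\psi\|^2\le(a/b)\lambda\|\varphi\|^2$.
\end{proof}

\begin{lemma}\label{lem:chain}
For every integer $1\le r\le n$ and every smooth $F$ on $SO(n)$,
\[
 \Var F\lesssim\sum_{i<j\le256\max(i,r)}\frac{\|L_{ij}F\|^2}{\max(j,r)} .
\]
\end{lemma}
\begin{proof}
Assume $n\ge2$. Set $n_0=0$ and $n_a=\min(n,16^{a-1}r)$ for $a\ge1$, and let $J\ge1$ be minimal
with $n_{J+1}=n$. For $a<J$, let $E_a$ be the conditional expectation given the first $n_a$
columns, and let $E_J$ be the identity. Put $F_a=E_aF-E_{a-1}F$ for $1\le a\le J$, and
$F_{J+1}=0$. Let $\Pi_a$ average over rotations of the columns in $B_a=(n_{a-1},n_{a+1}]$.

For $a<J$, apply Lemma \ref{lem:two} conditionally on the first $n_{a-1}$ columns. It gives
$\|\Pi_aF_a\|\le\|F_a\|/4$. For $a=J$ we have $\Pi_JF_J=0$. In addition, for $a<J$ the function
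$\Pi_aF_a$ is fixed by $E_{a+1}$ and annihilated by $E_{a-1}$. Therefore
\begin{align*}
 \|F_a\|^2&=(F_a,F-\Pi_aF)+(\Pi_aF_a,F_a+F_{a+1})\\
 &\le\|F_a\|\,\|F-\Pi_aF\|+\tfrac14\|F_a\|\big(\|F_a\|+\|F_{a+1}\|\big).
\end{align*}
Sum over $a$ and use $\sum_a\|F_a\|^2=\Var F$. Cauchy--Schwarz and \eqref{casimir} yield
\[
 \Var F\le4\sum_a\|F-\Pi_aF\|^2\le\sum_a\frac4{|B_a|-1}\sum_{i<j\in B_a}\|L_{ij}F\|^2 .
\]
A pair $i<j$ in $B_a$ satisfies $j\le256\max(i,r)$ and $|B_a|-1\gtrsim\max(j,r)$, and it belongs
to at most two blocks.
\end{proof}

\section{Momentum Spectral Gap}

\subsection{Radial and angular estimates}

Under $\nu$ we can write $p=\sU\Sigma\sV^\top$, where $(\sU,\sV)$ is Haar distributed on
$SO(n)\times SO(m)$ and independent of $s$. If $n=m$, the entry $s_1$ of $\Sigma$ carries an
independent uniform sign $\varepsilon=\operatorname{sgn}\det p$. If $n\ne m$, we put
$\varepsilon=1$. We label the singular directions by $1,\dots,d$, and the null directions of the
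longer side by $1-k,\dots,0$. For $i\le0$ we set $s_i=0$ and $\mu_i=\theta$.

For smooth $f$, let $G=\sU^\top\nabla f\,\sV$, with nonexistent entries read as zero. Then
\[
 \langle\nabla f,M\nabla f\rangle=\sum_{i\ge1}\mu_i(\partial_{s_i}f)^2+\sum_{i<j}\eta_{ij},
 \qquad \eta_{ij}=\mu_iG_{ij}^2+\mu_jG_{ji}^2 .
\]
We write $\cE_s(f)=\E[\sum_{i<j}\eta_{ij}\mid s]$ for the angular part. Let $L_{ij}$ act on $\sU$
and $L'_{ij}$ on $\sV$. With $\varepsilon s_1$ in place of $s_1$, we have
\begin{equation}\label{LR}
 L_{ij}f=s_jG_{ij}-s_iG_{ji},\qquad L'_{ij}f=s_jG_{ji}-s_iG_{ij}.
\end{equation}
For $i<j$, Cauchy--Schwarz gives
\begin{equation}\label{asym}
 (L_{ij}f)^2\le\frac{2s_j^2}{\mu_i}\,\eta_{ij},\qquad
 (L'_{ij}f)^2\le\frac{2s_j^2}{\mu_j}\,\eta_{ij}\le2h_d\,\eta_{ij}.
\end{equation}
The different denominators in \eqref{asym} are the source of the asymmetry between rows and
columns.

\begin{lemma}\label{lem:radial}
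Let $\bar f=\E[f\mid\sU,\sV,\varepsilon]$. Then $\|f-\bar f\|^2\le3\,\cE(f)$.
\end{lemma}
\begin{proof}
Substitute $s_i=\sigma(u_i)$ in \eqref{density}, where $\sigma(u)=u^2/4+\sqrt\theta\,u$ for $u>0$.
Both $\sigma$ and $\sigma'=\sqrt{\sigma+\theta}$ are log-concave. By Pr\'ekopa's theorem,
$\sigma(u_j)^2-\sigma(u_i)^2=\int_{u_i}^{u_j}2\sigma\sigma'$ is log-concave in $(u_i,u_j)$.
Finally,
\[
 (\mu\circ\sigma)''=\frac{\theta^2(s+\theta)}{\mu^3}+\frac s{2\mu}
 \ge\frac{\theta^2}{\mu^2}+\frac{s^2}{2\mu^2}\ge\frac12 .
\]
The Brascamp--Lieb inequality in the variables $u$ now gives
$\|f-\bar f\|^2\le2\,\E\sum_i(s_i+\theta)(\partial_{s_i}f)^2$. It remains to use
$s_i+\theta\le\sqrt2\mu_i$.
\end{proof}

\begin{lemma}\label{lem:angular}
Put $g_0=1$ if $n\le m$, and $g_0=\min(1,\theta\ell^2/k)$ if $n>m$. Then
\[
 \|f-\E[f\mid\varepsilon]\|^2\lesssim\cE(f)/g_0 .
\]
If $n=m+1$ and $z$ is the null column of $\sU$, then also
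$\|f-\E[f\mid z]\|^2\lesssim\cE(f)$.
\end{lemma}
\begin{proof}
Let $\mathsf Q$ be the projection on $L^2(\sU,\sV,\varepsilon)$ that subtracts the mean over
$(\sU,\sV)$. For the first claim it is enough to prove that
\begin{equation}\label{orbit}
 \|\mathsf Qf(s,\cdot)\|^2\lesssim\cE_s(f)/g_0\qquad\text{for }s\in\Omega .
\end{equation}
Indeed, $\|\mathsf Q\bar f\|^2\le2\|\mathsf Qf(s,\cdot)\|^2+2\|f(s,\cdot)-\bar f\|^2$ for each
$s$. Integrating over $\Omega$ and using Lemma \ref{lem:radial} gives
$\|\mathsf Q\bar f\|^2\lesssim\cE(f)/g_0$. We conclude because
$f-\E[f\mid\varepsilon]=(f-\bar f)+\mathsf Q\bar f$. From now on, fix $s\in\Omega$.

\noindent\textbf{Case (I): $k\ge4d$.} Here $\ell\asymp1$ and $\tau_1\asymp D$. The least eigenvalue
of $M$ is $\mu_1\gtrsim\theta+D$ if $n<m$, and $\theta$ if $n>m$. In both cases
$M\succeq cg_0(\theta+D)I$. It therefore suffices to bound the variance over $(\sU,\sV)$ by
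$C(\theta+D)\mathcal G$, where $\mathcal G=\E[\sum_{i\ne j}G_{ij}^2\mid s]$. This statement is
invariant under transposition, so we may assume $n<m$.

Let $f_1$ be the mean of $f$ over $\sV$. By \eqref{casimir} and \eqref{LR},
$\|f-f_1\|^2\le2s_d^2\,\mathcal G/(D-1)$. Further, $L_{ij}f_1$ is the mean over $\sV$ of
\[
 (L_{ij}+L'_{ij})f=(s_j-s_i)(G_{ij}+G_{ji}).
\]
Hence $\Var f_1\le2(s_d-s_1)^2\mathcal G/(d-1)$ if $d\ge2$, while $f_1$ is constant if $d=1$. On
$\Omega$, both coefficients are at most $CR^2/D=C(\theta+D)$.

\noindent\textbf{Case (II): $k<4d$.} Now $n\asymp m\asymp D$. By tensorisation, we may bound the
variances over $\sU$ and over $\sV$ separately. For $\sV$, use \eqref{casimir}, \eqref{asym} and
$h_d\lesssim D$.

For $\sU$, apply Lemma \ref{lem:chain} with $r=\min(n,k+\lceil\theta\rceil)$, ordering the columns
by their labels. Pairs of null labels contribute nothing. Any other pair of labels $i<j$ that
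occurs satisfies $j+k\lesssim i_++k+\theta$, where $i_+=\max(i,1)$. Its coefficient is at most
$C/\min(D,j+k+\theta)$. On $\Omega$ we have
\[
 h_j\lesssim\min(D,j+k+\theta),\qquad \mu_j\lesssim\theta+\tau_j\lesssim\theta+\tau_{i_+}.
\]
If $i\ge1$ or $\theta\ge\tau_1$, it follows that $\mu_j\lesssim\mu_i$. Then
$s_j^2/\mu_i\lesssim h_j$, and by \eqref{asym} the pair contributes at most $C\eta_{ij}$.
Otherwise $i\le0$, so $n>m$, and $s_j^2/\mu_i\lesssim\tau_1^2/\theta$. The pair then contributes
at most
\[
 C\frac{\tau_1^2}{k\theta}\,\eta_{ij}\lesssim\frac k{\theta\ell^2}\,\eta_{ij}.
\]
This proves \eqref{orbit}.

For the second claim, repeat the argument with $z$ held fixed. Lemma \ref{lem:chain} is then
applied to the group $SO(d)$ rotating the columns $1,\dots,d$ of $\sU$, so only pairs with
$i\ge1$ occur.
\end{proof}

\subsection{Wide and tall matrices}

If $Y$ has full column rank, the projection $\Pi_Y$ onto its column space has derivative
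\begin{equation}\label{dproj}
 d\Pi_Y[\xi]=B+B^\top,\qquad B=(I-\Pi_Y)\,\xi\,(Y^\top Y)^{-1}Y^\top .
\end{equation}
Suppose that $Y$ has at least two more rows than columns. Then this derivative is locally square
integrable, and the rank-deficient matrices have codimension at least three. Hence
$\Pi_Y\in W^{1,2}_{\rm loc}$.

\begin{proposition}\label{prop:generic}
If $n<m$ or $n\ge m+2$, then $g\asymp g_0$. In the second case,
\begin{equation}\label{inverse}
 \E\sum_is_i^{-2}\lesssim\frac{\ell^2m}{kn}.
\end{equation}
\end{proposition}
\begin{proof}
Lemmas \ref{lem:h} and \ref{lem:angular} give $g_0\lesssim g\le2$, which settles the case $n<m$.

Let $n\ge m+2$ and $A=\E\sum_is_i^{-2}$, which is finite by \eqref{density}. Divide
\eqref{loopN} by $t^2$ and let $t\to0$. Together with \eqref{dLambda}, this gives
\[
 (k-1)A\le\Lambda(0)\le\Lambda(t)+tA\qquad\text{for all }t>0 .
\]
Take $t=(k-1)/2$. By Lemmas \ref{lem:h} and \ref{lem:count},
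$\Lambda(t)\lesssim\min(\ell^2,nm/k^2)\lesssim\ell^2m/n$. This proves \eqref{inverse}.

We now test the gap on the entries of $\Pi_p$. Their variances sum to $m-m^2/n=mk/n$. By
\eqref{dproj}, their gradients have columns in $\ker p^\top$, where $M=\theta I$, and their
energies sum to $2k\theta A$. Hence $g\le2\theta An/m\lesssim\theta\ell^2/k$.
\end{proof}

\subsection{The two borderline shapes}

\begin{proposition}\label{prop:square}
If $n=m$, then $g\asymp\min\{1,\ell/\log(e+1/\theta)\}$.
\end{proposition}
\begin{proof}
Let $\tau$ be the median of $s_1$, and put $A=\int_0^\tau dx/\mu(x)=\arsinh(\tau/\theta)$. Fix all
variables except $x=\varepsilon s_1$, and write $F(x)$ for the value of $f$. For $0<x\le\tau$,
\[
 (F(x)-F(-x))^2\le2A\int_{-x}^x\mu F'^2 .
\]
The conditional density of $s_1$ is nonincreasing, so integration gives
\[
 \E[(F(s_1)-F(-s_1))^2;\,s_1\le\tau]\le4\tau A\,\cE(f).
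\]
By Lemma \ref{lem:angular}, $F(\pm s_1)$ is within $C\cE(f)^{1/2}$ in $L^2$ of the constant
$\E[f\mid\varepsilon=\pm1]$. It follows that $\Var f\lesssim(1+\tau A)\cE(f)$.

If $\theta\le1/\ell$, then $\tau\asymp1/\ell$ and $\tau A\lesssim\log(e+1/\theta)/\ell$. If
$\theta>1/\ell$, then $\tau\lesssim\theta$, and so
$\tau A\le\tau^2/\theta\lesssim h(\tau)\le2\E h_1$. The conditional density of $s_1$ is $e^{-\mu}$
times a nonincreasing function, and $h$ increases. Hence
$\E h_1\le\int_0^\infty he^{-\mu}/\int_0^\infty e^{-\mu}=1$. This proves the lower bound on $g$.

For the upper bound we may assume $\theta\le\ell^{-2}$, since otherwise $g\le2$ suffices. Then
$\tau/\theta\gtrsim\theta^{-1/2}$, so $A\gtrsim\log(e+1/\theta)$. The Lipschitz function
$f=\varepsilon\arsinh(\min(s_1,\tau)/\theta)$ has variance at least $A^2/2$. By Lemma
\ref{lem:edge}, the density of $s_1$ is at most $C\ell$. Hence
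$\cE(f)=\E[1/\mu_1;\,s_1<\tau]\lesssim\ell A$, and $g\lesssim\ell/A$.
\end{proof}

\begin{proposition}\label{prop:one}
If $n=m+1$, then $g\asymp\min(1,\omega)$, where $\omega=\theta\ell^2\log(e+1/\theta)$.
\end{proposition}
\begin{proof}
Since $g_0\lesssim g\le2$, we may assume $\theta\le c_0\ell^{-2}$ for a small constant $c_0$.

\emph{Lower bound.} Let $\varphi=\E[f\mid z]$ and $\psi=f-\varphi$, so that
$\|\psi\|^2\lesssim\cE(f)$ by Lemma \ref{lem:angular}. With $a=a(s')$ and $\Omega'$ from Lemma
\ref{lem:edge}, define
\[
 \Psi(s)=\theta s_1^{-2}\,\mathbb I_{\{\theta\le s_1\le a/2\}}\,\mathbb I_{\Omega'}.
\]
The conditional density $\varrho$ of $s_1$ satisfies $\varrho(x)\asymp x/a^2$ on $(0,a)$. Thus, on
$\Omega'$, we have $\E[\Psi\mid s']\asymp\omega$ and $\Psi\varrho\lesssim a^{-2}$.

Regard $\psi$ as a function of $x=s_1$. For $y\in(a/2,a)$, Hardy's inequality
$\int_0^y(\psi-\psi(y))^2\le4\int_0^yx^2\psi'^2$ gives
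\[
 \int\Psi\psi^2\varrho\lesssim\int\mu\,\psi'^2\varrho+\omega\,\psi(y)^2 .
\]
Average over $y$ and then over the other variables. Since $\psi'=\partial_{s_1}f$, we obtain
$\E[\Psi\psi^2]\lesssim(1+\omega)\cE(f)$.

Let $\Pi$ average over rotations of the columns $0$ and $1$ of $\sU$. By Lemma \ref{lem:two} and
\eqref{casimir}, for every $s$,
\[
 \tfrac12\Var\varphi\le\|\varphi-\Pi\varphi\|^2\le2\,\E[(L_{01}f)^2+\psi^2\mid s].
\]
Multiply by $\Psi$ and take expectations. Since $\Psi(L_{01}f)^2\le2\eta_{01}$ by \eqref{asym},
we get $\omega\Var\varphi\lesssim(1+\omega)\cE(f)$. Therefore $g\gtrsim\min(1,\omega)$.

\emph{Upper bound.} Test on the entries of $\min(1,s_1/\theta)(\Pi_p-\frac mnI)$. Their variances
sum to at least $\frac mn\Pp(s_1\ge\theta)\gtrsim1$. By \eqref{dproj}, their energies sum to at
most
\[
 \frac{\sqrt2}\theta\,\Pp(s_1\le\theta)+2\theta\,\E\sum_i\min(\theta^{-2},s_i^{-2})
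 \lesssim\theta\,\E\sum_i\frac1{\theta^2+s_i^2}.
\]
For $k=1$, \eqref{loopN} implies $\E\#\{i:s_i\le t\}\le4\E\sum_iw_i^2\le2t^2\Lambda(0)$. Hence
\[
 \Lambda(0)=\E\sum_i\mu_i^{-1}\le\E\sum_{s_i\le t}s_i^{-1}+2\Lambda(t)
 \le4t\Lambda(0)+2\Lambda(t).
\]
Taking $t=1/8$ gives $\Lambda(0)\lesssim\ell^2$, so $\E\#\{i:s_i\le t\}\lesssim\ell^2t^2$. Splitting
the sum at $s_i=1$, we find
\[
 \E\sum_i\frac1{\theta^2+s_i^2}\lesssim\ell^2\log(e+1/\theta)+\bar N(1)\lesssim\omega/\theta .
\]
Thus $g\lesssim\omega$.
\end{proof}

\section{Hypocoercivity \& Slow Observables}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:moments}
For $\xi\in\R^{n\times m}$, we have $\E\langle p,\xi\rangle^2=v|\xi|^2$ with $v\lesssim\theta+D$,
and
\[
 \E\langle T,\xi\rangle^2\le\frac{2|\xi|^2}{\theta+D},\qquad
 \E\langle\xi,M\xi\rangle\le(\theta+m)|\xi|^2 .
\]
For every linear operator $\mathsf H$ on $\R^{n\times m}$, the variable
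$\langle T,\mathsf Hp\rangle$ has mean $\Tr\mathsf H$ and variance at most $C|\mathsf H|^2$,
where $|\mathsf H|$ is the Hilbert--Schmidt norm.
\end{lemma}
\begin{proof}
By invariance, the three quadratic forms are multiples of $|\xi|^2$, so it suffices to bound
their traces. We use Lemmas \ref{lem:h} and \ref{lem:range}, together with
\[
 |p|^2\le ds_d^2,\qquad |T|^2\le\min\Big(d,\ \theta^{-1}\sum_ih_i\Big),\qquad
 \Tr M\le n\theta+\sum_ih_i .
\]

The mean of $\langle T,\mathsf Hp\rangle$ follows by integration by parts. For the variance, view
$T\otimes p$ as an element of $(\R^n)^{\otimes2}\otimes(\R^m)^{\otimes2}$. Split each factor into
its scalar, traceless symmetric and antisymmetric parts. The nonzero products of these parts are
pairwise inequivalent irreducible representations of $O(n)\times O(m)$. By Schur's lemma, the
covariance of $T\otimes p$ acts on each as a scalar. This scalar is the total variance of the
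component divided by its dimension. There are three cases.
\begin{itemize}
\item If both parts are scalar, it equals $\Var(\sum_ih_i)/(nm)\le2$.
\item If only the second part is scalar, the dimension is at least $n^2/4$. The total variance is
at most
\[
 \frac1m\E|Tp^\top-mI_n|^2=\frac1m\Big(\E\sum_ih_i^2-nm^2\Big)\le(D+3d-m)n\le3n^2 .
\]
The case where only the first part is scalar follows by transposition.
\item If neither part is scalar, the dimension is at least $n^2m^2/16$. The total variance is at
most $\E|T|^2|p|^2\le d^2\E h_d^2\lesssim n^2m^2$.
\end{itemize}
The covariance is therefore bounded by a universal multiple of the identity.
\end{proof}

Call $\varphi\in L^2(\pi\otimes\nu)\cap W^{1,2}_{\rm loc}$ \emph{admissible} if
$\cT\varphi\in L^2$ and $\cE(\varphi)<\infty$.

\begin{lemma}\label{lem:core}
For $f$ in the domain of $\cA$ and admissible $\varphi$,
\begin{equation}\label{weak}
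 (f,\cA f)=-\gamma\cE(f),\qquad (\varphi,\cA f)=-(\cT\varphi,f)-\gamma\cE(\varphi,f).
\end{equation}
In particular, $2\gamma\int_0^\infty\cE(e^{t\cA}f)\,dt\le\|f\|^2$.
\end{lemma}
\begin{proof}
Both identities hold for $f\in C_c^\infty$, so it suffices to check that this space is a core.
Let $H=V+K$. Since $\cA H\le\gamma nm$, the diffusion does not explode. Suppose that $w\in L^2$
solves $w=(-\cT+\gamma\mathcal S)w$ in the sense of distributions. H\"ormander's condition holds
because $M$ and $\nabla^2K$ are positive definite \citep{MS}, so $w$ is smooth.

Test the equation against $\chi_r^2w$, where $\chi_r=\chi(H/r)$ is a cutoff. Since
$\cT\chi_r=0$ and $\langle T,MT\rangle\le H$,
\[
 \|\chi_rw\|^2\le\gamma\,\E\big[w^2\langle\nabla_p\chi_r,M\nabla_p\chi_r\rangle\big]
 \lesssim\gamma\|w\|^2/r .
\]
Letting $r\to\infty$ gives $w=0$. The core property follows from the Lumer--Phillips theorem.
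\end{proof}

\subsection{The upper bound}\label{sec:upper}

For centred $f$, let $\nu f$ be its mean over $p$, and put $f^\perp=f-\nu f$ and
$u_f=(-\mathcal L)^{-1}\nu f$. Then
\[
 \|f^\perp\|^2\le\cE(f)/g,\qquad \|\nabla u_f\|^2\le\|\nu f\|^2/(\theta\rho),\qquad
 \|\nabla^2u_f\|^2\le b\|\nu f\|^2 .
\]
Define $\varphi_f=\langle p,\nabla u_f\rangle$ and the bounded bilinear form
$\mathcal B(f,f')=(\varphi_f,f')$. We have
$|\mathcal B(f,f)|\le\sqrt{v/(\theta\rho)}\,\|f\|^2$. A direct calculation gives
\[
 \cT\varphi_f=\nabla^2u_f[T,p]-\langle\nabla V,\nabla u_f\rangle=Z-\nu f,\qquad
 Z=\nabla^2u_f[T,p]-\Delta u_f .
\]
By Lemma \ref{lem:moments}, $\nu Z=0$, $\|Z\|^2\lesssim b\|\nu f\|^2$ and
$\cE(\varphi_f)\le A\|\nu f\|^2$, where $A=(\theta+m)/(\theta\rho)$. So $\varphi_f$ is admissible.
For $f$ in the domain of $\cA$, \eqref{weak} yields
\[
 \mathcal B(f,\cA f)\ge\|\nu f\|^2-C\sqrt b\,\|\nu f\|\,\|f^\perp\|
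 -\gamma\sqrt{A\,\cE(f)}\,\|\nu f\| .
\]

Next let $u=u_{\cA f}$. Applying \eqref{weak} with $\varphi=u$ gives
\[
 \|\nabla u\|^2=(u,\cA f)=-(\langle T,\nabla u\rangle,f^\perp)
 \lesssim(\theta+D)^{-1/2}\|\nabla u\|\,\|f^\perp\| .
\]
Hence $|\mathcal B(\cA f,f)|\le\sqrt v\,\|\nabla u\|\,\|f^\perp\|\lesssim\|f^\perp\|^2$.

Now let $f_t=e^{t\cA}f$. The last two estimates and Young's inequality give
\[
 \frac d{dt}\mathcal B(f_t,f_t)\ge\frac12\|f_t\|^2-C\Big(\frac bg+\gamma^2A\Big)\cE(f_t).
\]
We integrate, using Lemma \ref{lem:core} and the monotonicity of $\|f_t\|$, and find
\[
 t\,\|f_t\|^2\lesssim\Big(\sqrt{\frac v{\theta\rho}}+\frac b{\gamma g}+\gamma A\Big)\|f\|^2 .
\]
Testing the gap on a linear function gives $gv\le\theta+m$. The first term is therefore at most
$\sqrt{A/g}\le1/(\gamma g)+\gamma A$. By density of the domain, this proves \eqref{upper}.\qed

\subsection{The lower bounds}\label{sec:lower}

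Suppose that $\varphi\ne0$ is centred and that, for all $f$ in the domain of $\cA$,
\begin{equation}\label{slow}
 (\varphi,\cA f)^2\le\alpha\,\|\varphi\|^2\,\gamma\cE(f).
\end{equation}
Lemma \ref{lem:core} then gives
$|(\varphi,e^{t\cA}f-f)|\le\sqrt{\alpha t/2}\,\|\varphi\|\,\|f\|$. By density we may take
$f=\varphi$, and we conclude that $\trel\ge1/(2\alpha)$. If $\varphi$ is admissible and
$\cT\varphi=0$, then \eqref{slow} holds with $\alpha=\gamma\cE(\varphi)/\|\varphi\|^2$. We apply
this principle to three observables.

\medskip\noindent\textbf{The energy.} The Poincar\'e inequality gives $\pi$ a finite second
moment. Splitting according to whether $V\le|x|$ then shows that $V\in L^2(\pi)$. Take
$\varphi=H-\E H$. By Lemma \ref{lem:h}, $\cE(\varphi)=nm\le2\|\varphi\|^2$. Hence
$\trel\ge1/(4\gamma)$.

\medskip\noindent\textbf{The position.} Let $m\ge2$. We claim that, for fixed $\xi$ and $f=f(p)$,
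\begin{equation}\label{GK}
 \big(\E[\langle T,\xi\rangle f]\big)^2\lesssim\frac{|\xi|^2\,\cE(f)}{\theta+m}.
\end{equation}
Integration by parts turns the left side into
$(\E\langle\xi,\nabla f\rangle)^2\le|\xi|^2\cE(f)/\theta$. On the other hand, $\langle T,\xi\rangle$
has mean zero over $\sV$, and its second moment given $s$ is at most $|\xi|^2/D$. By
\eqref{casimir} and \eqref{asym},
\[
 |\E[\langle T,\xi\rangle f]|\le\frac{|\xi|}{\sqrt D}\,\E\sqrt{\frac{2h_d\,\cE_s(f)}{m-1}}
 \lesssim|\xi|\sqrt{\frac{\cE(f)}m}.
\]
The two bounds together prove \eqref{GK}.

Choose a centred $\varphi=\varphi(x)$ with $\|\nabla\varphi\|^2\le2\theta\rho\|\varphi\|^2$. By
\eqref{weak} and \eqref{GK}, condition \eqref{slow} holds with
$\alpha\lesssim\theta\rho/(\gamma(\theta+m))$. Combined with the bound from the energy, this
proves \eqref{lower}.

\medskip\noindent\textbf{The joint column space.} Let $m\ge2$ and let Assumption \ref{A3} hold. A
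subscript $\mathcal N$ denotes projection of the columns onto $\mathcal N$. Let $\Pi_Y$ be the
projection onto the column space of the $n'\times2m$ matrix $Y=[x_{\mathcal N},p_{\mathcal N}]$.

Let $z\in\mathcal N$ be a unit vector orthogonal to this space. Then $z^\top p=0$, so $Mz=\theta z$
and $z^\top T=0$. The reflection $I-2zz^\top$ fixes $x$ and preserves $V$, so
$z^\top\nabla V(x)=0$. By \eqref{dproj}, it follows that $\cT\Pi_Y=0$. The Hamiltonian flow thus
conserves $\Pi_Y$.

The law of $\Pi_Y$ is invariant under rotations of $\mathcal N$, so the variances of its entries
sum to $2m(n'-2m)/n'$. By \eqref{dproj} and the Schur complement formula, their energies sum to
\[
 2\theta(n'-2m)\,\E\Tr(\tilde p^\top\tilde p)^{-1}.
\]
Here $\tilde p$ is the projection of $p$ onto the orthogonal complement in $\mathcal N$ of the
columns of $x_{\mathcal N}$. This complement has dimension $n'-m$ and is independent of $p$.

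Write $p=O(p^\top p)^{1/2}$, where $O$ is a uniform $m$-frame independent of $p^\top p$. By
invariance, $\E(\tilde O^\top\tilde O)^{-1}=c_*I_m$ for a constant $c_*$ depending only on the
dimensions. Hence $\E\Tr(\tilde p^\top\tilde p)^{-1}=c_*\E\sum_is_i^{-2}$. The same identity holds
for a standard Gaussian matrix, for which the inverse Wishart mean gives
\[
 c_*=\frac{n-m-1}{n'-2m-1}\le12 .
\]
By \eqref{inverse}, some centred entry $\varphi$ of $\Pi_Y$ therefore satisfies
\[
 \frac{\cE(\varphi)}{\|\varphi\|^2}\le\frac{12\,\theta n'}m\,\E\sum_is_i^{-2}\lesssim\frac\theta n .
\]
This entry is admissible, since $n'\ge2m+2$. Thus $\trel\gtrsim n/(\gamma\theta)$, which completes
the proof of Theorem \ref{thm:rel}.\qed

\end{document}
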